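# An Exponential Lower Bound for ε-Scaling in Entropy Regularized Barycenter Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For entropy regularized transport between two measures on $N$ points, with masses in $M^{-1}\mathbb N$, Schmitzer showed that the optimal dual variables move by $O(\varepsilon N\log(NM))$ when the regularization $\varepsilon$ is lowered. It is also known that $\varepsilon$-scaling solves such problems to high accuracy in a number of iterations polynomial in $N$ and $M$. We show that neither fact extends to fixed-support Wasserstein barycenters.

We construct three images with $N$ pixels and $M=N^{O(1)}$ for which, with equal weights and squared Euclidean cost, the stability constant is $2^{\Omega(N)}$. On these images the standard scaling algorithm, started from zero dual variables, needs $2^{\Omega(N)}$ iterations to approximate the marginals, the optimal cost and the barycenter simultaneously to a certain inverse polynomial accuracy. This holds for every non-increasing schedule of regularization parameters. The bound is sharp: at this accuracy, $2^{O(N)}$ iterations always suffice for three images, and $N^{O(1)}$ for two.

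## 1 Introduction

### 1.1 Motivation and Related Work

**Scaling Algorithms and ε-Scaling.** Entropy regularization turns optimal transport into a matrix scaling problem [12]. Similar iterations solve a larger family of problems [4, 8], including Wasserstein barycenters [1]. For barycenters the method is also called iterative Bregman projections. Sharp solutions require a small regularization $\varepsilon$, where the iterations are slow. The usual remedy is $\varepsilon$-scaling: one lowers $\varepsilon$ during the run and keeps the dual variables.

**Analysis for Two Marginals.** Schmitzer [19, Section 4.3] proved the following stability theorem. Suppose both marginals have at most $N$ atoms, with masses in $M^{-1}\mathbb N$. Then the difference of the optimal dual variables for $\varepsilon_1>\varepsilon_2$ has oscillation at most
$$\varepsilon_1\,N\,(4\log N+24\log M).\tag{1}$$
He deduced an iteration bound for a single scaling step started from an exact solution. He also used $\varepsilon$-scaling to compute barycenters of three images [19, Section 5.3], a case that his analysis does not cover.

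For two marginals, much more is now known. Chen et al. [6] reach objective accuracy $\tau$ with $\tilde O(M^2\log(\max c/\tau))$ iterations by repeatedly halving $\varepsilon$. Chizat [7] and Lipinski and Buze [17] determine which schedules converge. Polynomial lower bounds for a fixed kernel are given by He [14].

**Complexity of Barycenters.** For barycenters, the scaling algorithm approximates the optimal *value* in a number of iterations polynomial in the inverse accuracy [15]; see also [18]. Lin et al. [16] showed that the underlying linear program, which is a network flow problem for two inputs, is not totally unimodular for three. The NP-hardness results [2, 5] concern free supports. They say nothing about the fixed-support problem, which is a linear program of polynomial size.

For general linear programs, the speed of convergence as $\varepsilon\to0$ depends on the geometry of the feasible polytope [10, 20]. These works leave open whether the loss of network structure actually slows down $\varepsilon$-scaling, in particular on a pixel grid with quadratic cost. We are not aware of an earlier superpolynomial lower bound in this setting.

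### 1.2 Contribution and Outline

We consider barycenters with equal weights and squared Euclidean cost on a square grid with $N$ pixels. A *$\delta$-solution* approximates the marginals, the optimal cost and a barycenter, each up to $\delta$ (Definition 2).

- *Section 2* recalls the algorithm. With a suitable constant $\varepsilon$ it finds a $\delta$-solution in $N^{O(1)}\delta^{-3}$ iterations for two inputs, and in $2^{O(N)}\delta^{-3}$ iterations for three (Proposition 5).
- *Section 3* constructs three strictly positive images with $M=N^{O(1)}$ and a unique barycenter.
- *Section 4* shows that, for these images, the factor of $\varepsilon_1$ in (1) must be replaced by $2^{\Omega(N)}$ (Theorem 10).
- *Section 5* contains the main result (Theorem 12). There is $\delta=N^{-O(1)}$ such that no non-increasing schedule, started from zero, produces a $\delta$-solution within $2^{\Omega(N)}$ iterations. During this time the dual variables stay at least one squared pixel width away from every dual optimizer.

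The schedule may depend on the instance and may change $\varepsilon$ in every iteration. No stage has to be solved to any accuracy. The lower bound concerns exact iterations with the full kernel. It therefore covers the log-domain stabilization of [19], but not kernel truncation or coarse-to-fine initialization. The results are asymptotic, and our constants, including the exponent in $\delta$, are very large.

Several ingredients have precedents. Encoding large coefficients by repeated doubling is familiar from three-way transportation polytopes [13], and planar gadgets for three measures appear in [5]. The ascent estimate in Lemma 4 is of the type used in [3, 15], and in [17] for varying $\varepsilon$. Section 5 uses the principle of quasi-Fejér monotonicity [9].

### 1.3 Notation and Preliminaries

Let $X=\{0,\dots,n-1\}^2$, $N=n^2$ and $c(x,y)=|x-y|^2\le 2N$. Thus $\varepsilon$ is measured in squared pixel widths.

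An *arc* of *colour* $i\in\{1,2,3\}$ is a triple $(i,x,y)$ with $x,y\in X$. It is a *loop* if $x=y$, and a *unit arc* if $|x-y|=1$. We regard $c$ as a function on arcs. A triple $f=(f_1,f_2,f_3)$ of functions on $X$ is also viewed as a map $X\to\mathbb R^3$, and we set
$$\nabla f(i,x,y)=f_i(y)-f_i(x).$$
Inner products and norms run over all indices, including the colour. Products, quotients, $\exp$ and $\log$ act pointwise. We write $\operatorname{osc}=\max-\min$ and $\mathrm{KL}(a|b)=\sum(a\log(a/b)-a+b)$.

The letter $C$ denotes absolute constants, whose value may change. From Section 3 on, $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$, uniformly in the schedule.

## 2 Entropy Regularized Barycenters and the Scaling Algorithm

### 2.1 The Barycenter Problem

Let $\mu=(\mu_1,\mu_2,\mu_3)$ be strictly positive probability vectors on $X$.

**Definition 1 (Barycenter Problem).** A *plan* is a non-negative function $\pi$ on arcs. Its marginals are $\pi^X_i(x)=\sum_y\pi(i,x,y)$ and $\pi^Y_i(y)=\sum_x\pi(i,x,y)$. It is *consistent* if $\pi_1^Y=\pi_2^Y=\pi_3^Y=:\sigma(\pi)$, and *feasible* if in addition $\pi^X=\mu$. Let $\mathrm{OPT}$ be the minimum of $\langle c,\pi\rangle$ over feasible plans. If $\pi$ is a minimizer, $\sigma(\pi)$ is called a *barycenter*.

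**Definition 2 (Approximate Solution).** A consistent plan $\pi$ is a *$\delta$-solution* if, for some barycenter $\sigma^\dagger$,
$$\|\pi^X-\mu\|_1\le\delta,\qquad \langle c,\pi\rangle\le \mathrm{OPT}+\delta,\qquad \|\sigma(\pi)-\sigma^\dagger\|_1\le\delta .$$

A *dual pair* $v=(\alpha,\beta)$ consists of two triples of functions with $\beta_1+\beta_2+\beta_3=0$. Put $Av(i,x,y)=\alpha_i(x)+\beta_i(y)$. For consistent $\pi$,
$$\langle\pi,Av\rangle=\langle\pi^X,\alpha\rangle.\tag{2}$$
A *gauge shift* adds a constant vector with sum zero to $\beta$ and subtracts it from $\alpha$. It does not change $Av$.

For $\varepsilon>0$ define
$$\beta^{c,\varepsilon}_i(x)=-\varepsilon\log\sum_y e^{(\beta_i(y)-c(x,y))/\varepsilon},\qquad J_\varepsilon(\beta)=\langle\mu,\beta^{c,\varepsilon}\rangle .$$
As $\varepsilon\downarrow0$, $\beta_i^{c,\varepsilon}(x)$ increases to $\beta_i^{c,0}(x)=\min_y[c(x,y)-\beta_i(y)]$. Together with weak duality, this gives $J_\varepsilon\le J_0\le\mathrm{OPT}$. Also $J_\varepsilon\ge J_0-3\varepsilon\log N$.

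The *Gibbs plan* of $(\alpha,\beta)$ at $\varepsilon$ is
$$\pi(i,x,y)=\mu_i(x)\exp\big([\alpha_i(x)+\beta_i(y)-c(x,y)]/\varepsilon\big).$$
The regularized problem minimizes $\langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi|1)$ over feasible plans. Its dual optimizers are the maximizers $\beta^{(\varepsilon)}$ of $J_\varepsilon$. Its solution is the Gibbs plan of $((\beta^{(\varepsilon)})^{c,\varepsilon},\beta^{(\varepsilon)})$. The factor $\mu_i(x)$ in the Gibbs plan merely reparametrizes $\alpha$.

### 2.2 The Scaling Algorithm

**Algorithm 3 (Scaling Algorithm with ε-Scaling).** Let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$ and $\beta^0=0$. For $t=1,2,\dots$ set
$$\alpha^t=(\beta^{t-1})^{c,\varepsilon_t},\qquad b_i(y)=-\varepsilon_t\log\sum_x\mu_i(x)\,e^{(\alpha_i^t(x)-c(x,y))/\varepsilon_t},\qquad \beta_i^t=b_i-\tfrac13\sum_j b_j .$$
Let $\pi^t$ be the Gibbs plan of $(\alpha^t,\beta^t)$ at $\varepsilon_t$, and let $r^t=(\pi^t)^X$.

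These are the iterations of [4], with the dual variables retained when $\varepsilon$ changes, as in [19]. They commute with gauge shifts. The formula for $\beta^t$ is equivalent to consistency of $\pi^t$. Since $\operatorname{osc}b_i\le\max c$, every consistent Gibbs plan satisfies
$$\operatorname{osc}\beta_i\le4N.\tag{3}$$

The next lemma shows that the algorithm is a gradient ascent in $\alpha$, up to summable errors.

**Lemma 4 (Perturbed Gradient Steps).** Define $\xi^t$ by
$$\mu\,(\alpha^{t+1}-\alpha^t)=\varepsilon_t(\mu-r^t)+\xi^t .$$
Then $\xi^t\ge0$ and
$$\tfrac1{12}\,\varepsilon_t\|r^t-\mu\|_1^2\le\|\xi^t\|_1\le\langle\mu,\alpha^{t+1}-\alpha^t\rangle .$$
In particular, $\sum_{t\ge t_0}\|\xi^t\|_1\le\mathrm{OPT}-\langle\mu,\alpha^{t_0}\rangle$ for every $t_0$.

*Proof.* The Gibbs plan of $(\alpha^t,\beta^{t-1})$ at $\varepsilon_t$ has mass one in each colour. The geometric mean of its three $Y$-marginals is $\sigma(\pi^t)$. Hence each $r_i^t$ has mass at most one.

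Since $\varepsilon_{t+1}\le\varepsilon_t$,
$$\alpha^{t+1}\ge(\beta^t)^{c,\varepsilon_t}=\alpha^t+\varepsilon_t\log(\mu/r^t).$$
Therefore
$$\xi^t\ge\varepsilon_t\big(\mu\log(\mu/r^t)-\mu+r^t\big)\ge\varepsilon_t\big(\sqrt\mu-\sqrt{r^t}\big)^2 .$$
The Cauchy–Schwarz inequality gives the lower bound on $\|\xi^t\|_1$. Summing the definition of $\xi^t$ over all indices gives the upper bound. The last claim follows from $\langle\mu,\alpha^t\rangle\le\mathrm{OPT}$. ∎

All of the above applies equally to two inputs. Standard arguments then give the following bounds, which are proved in Appendix A.1.

**Proposition 5 (Upper Bounds).** Let $\delta\in(0,1)$. For a suitable constant schedule, depending only on $N$, $\delta$ and the number of inputs, Algorithm 3 produces a $\delta$-solution within $N^{O(1)}\delta^{-3}$ iterations for two inputs, and within $2^{O(N)}\delta^{-3}$ iterations for three.

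## 3 Construction of the Images

Fix
$$\gamma=10^{-3},\qquad L=10^4,\qquad \kappa=10^5,\qquad \eta=N^{-\kappa}.$$

Our three images will be almost equal, and optimal plans will move mass by at most one pixel. Along a connected set of arcs of colour $i$ that carry mass, an optimal $\beta_i$ is determined up to one constant. Where three such sets meet, the condition $\sum_i\beta_i=0$ gives a linear equation between their constants. We use these equations to halve a signal $\Omega(N)$ times.

### 3.1 Wires and Junctions

We first draw a diagram in a coarse copy of $\mathbb Z^2$, whose vertices and edges we call *nodes* and *links*. A *wire* is a connected union of links, with a colour. The wires are:

- $U_0,\dots,U_k$, of colour 1;
- $V_1,\dots,V_k$ and the *rail* $G_2$, of colour 2;
- $W_1,\dots,W_k$ and the *rail* $G_3$, of colour 3.

They are assembled from translated and rotated copies of tiles $[-3,3]^2$. A cable of three wires enters each tile: $G_3$ at $(-3,2)$, a wire of colour 1 at $(-3,0)$, and $G_2$ at $(-3,-2)$. In the following descriptions, dashes denote straight segments.

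The $j$-th *halving tile* contains these segments:

| wire | segments |
|---|---|
| $U_{j-1}$ | $(-3,0)$–$(0,0)$ |
| $V_j$ | $(0,0)$–$(0,1)$–$(1,1)$ |
| $W_j$ | $(0,0)$–$(0,-1)$–$(1,-1)$ |
| $U_j$ | $(1,-1)$–$(1,1)$ and $(1,0)$–$(3,0)$ |
| $G_3$ | $(-3,2)$–$(3,2)$ and $(1,2)$–$(1,1)$ |
| $G_2$ | $(-3,-2)$–$(3,-2)$ and $(1,-2)$–$(1,-1)$ |

A node that lies on wires of all three colours is a *junction*. This tile has three junctions, joining
$$(U_{j-1},V_j,W_j),\qquad(U_j,V_j,G_3),\qquad(U_j,G_2,W_j).\tag{4}$$

In a *corner tile* the cable turns along three nested right angles. In the *end tile*, $U_k$ runs to $Z=(0,0)$ and the rails run along $(-3,\pm2)$–$(0,\pm2)$–$Z$. Thus $Z$ is a junction of $(U_k,G_2,G_3)$.

We let the cable traverse a square array of tiles row by row, in alternating directions. It starts in the lower left tile, which is centred at the origin, and finishes in an end tile. All tiles in which it goes straight on are halving tiles.

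To the left of the first tile, set $P=(-5,0)$ and $Q=(-6,0)$, and extend the wires as follows:

- $U_0$ by $(-3,0)$–$P$;
- $G_3$ by $(-3,2)$–$(-5,2)$–$P$–$Q$;
- $G_2$ by $(-3,-2)$–$(-6,-2)$–$Q$.

The link $(-4,0)$–$(-3,0)$ of $U_0$ is called the *ramp*.

**Embedding into the pixel grid.** Consecutive coarse rows and columns are placed $L$ pixels apart, with two exceptions. Columns $-6$ and $-5$ are $10$ pixels apart, and columns $-4$ and $-3$ are $6$ pixels apart. We take the largest array for which the diagram fits into $X$ with a margin of one pixel. Then
$$N/C\le k\le N/2 .$$

On a link of colour $i$ other than the ramp, the pixels at odd distance from its ends are *dots* of colour $i$. The pixels of the ramp are $x_0,\dots,x_6$, from left to right, and among these only $x_1$ and $x_5$ are dots. No two dots are adjacent.

The set $T$ of *tight arcs* consists of:

- the four unit arcs $(i,x,y)$ into each dot $y$ of colour $i$;
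- the two arcs $(1,x_4,x_3)$ and $(1,x_3,x_2)$.

Let $S$ be the union of $T$ and all loops.

The *pixels of a link or wire* are the endpoints of its tight arcs. The pixels of a wire are connected by these arcs. Two links share pixels only if they have a common node. In that case they share the node and, if they are perpendicular, one diagonal neighbour of it, which belongs to no third link.

It follows that distinct wires of the same colour are disjoint. Moreover, every pixel other than a junction is *free* in some colour, meaning that it lies on no wire of that colour.

Exactly one tight arc of colour 1 touches $Z$. It starts at $Z$, and we call it $e_0$.

### 3.2 Dual Variables

The quantity that the algorithm will fail to find is
$$q(\beta)=\beta_1(P)-\beta_1(Q).$$
For $v=(\alpha,\beta)$ we also write $q(v)=q(\beta)$.

**Lemma 6 (Optimal Potential and Slow Direction).** There are $\varphi,w:X\to\mathbb R^3$, each with components summing to zero, such that with $\psi=\varphi-2w$:

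1. $\nabla\varphi=c$ on $S$, and $\nabla\varphi\le c-\frac14$ off $S$. Moreover $q(\varphi)=2$ and $\|\varphi\|_\infty\le3$.
2. $\nabla w=0$ on $S\setminus\{e_0\}$, $\nabla w(e_0)=2^{-k}$, and $q(w)=1$.
3. $\nabla\psi\le c-\frac12+\gamma$ off $S$. Moreover $\psi(P)=\psi(Q)=0$ and $\|\psi\|_\infty\le4$.

*Proof.* We extend node values to pixels by a tensor product interpolation $I$. In a gap of width $l$, at distance $\tau$ from one end, the other end receives the weight $(\tau-1)/(l-2)$, clipped to $[0,1]$. On the pixels of a link, the interpolant is then a convex combination of the values at the two ends of that link.

Let $g_i\in\mathbb R^3$ have $i$-th entry $1$ and other entries $-\frac12$. Define node values $\bar w$ by
$$\bar w_1=2^{-j}\text{ on }U_j,\qquad \bar w_2=-2^{-j}\text{ on }V_j,\qquad \bar w_3=-2^{-j}\text{ on }W_j,\qquad \bar w_i=0\text{ on }G_i .$$
At each node, the unspecified components are chosen equal to each other and such that all three sum to zero. At the junctions (4) the sum is already zero. At $Z$ we make an exception and put $\bar w(Z)=0$. Note that $\bar w(P)=(1,-1,0)$ and $\bar w(Q)=0$.

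Let $w=I\bar w$, with one correction. On the pixels of the last link of $U_k$ other than $Z$, we reset $w_1=2^{-k}$ and compensate in a free colour. This changes values by at most $2^{-k}$, and it gives (2).

Next let $\bar\varphi=2\bar w$ on the columns $\le-4$, and $\bar\varphi=0$ elsewhere. Let $f=g_i$ at dots of colour $i$, $f(x_2)=g_1/2$, $f(x_4)=-g_1/2$, and $f=0$ elsewhere. Put
$$\varphi=f+I\bar\varphi .$$
Up to the correction, $\psi=f+I(\bar\varphi-2\bar w)$. The node values in both expressions have entries in $[-2,2]$, and those of $\psi$ vanish on the columns $\le-4$. This gives the norm bounds and the values at $P$ and $Q$.

On a link of colour $i$ other than the ramp, $\bar\varphi_i$ agrees at both ends. Hence $\nabla\varphi=1$ on its tight arcs. On the ramp, and on the two pixel rows adjacent to it, $\varphi$ takes the values
$$(2,3,2,1,0,1,0)\,g_1\qquad\text{and}\qquad(2,2,\tfrac32,1,\tfrac12,0,0)\,g_1,$$
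respectively, while $w=g_1$. So $\nabla\varphi=1$ on the tight arcs of the ramp. On all other unit arcs among these pixels, $\nabla\varphi=\nabla\psi\le\frac12$.

Consider any remaining unit arc outside $T$. On it $\nabla f\le\frac12$, and $\nabla f=0$ unless the arc touches a dot. The interpolated parts change by at most $4/(L-2)$, except along horizontal arcs in the two narrow gaps:

- In the gap of width 10, the change is at most $\frac14$ for $\varphi$, and zero for $\psi$.
- In the gap of width 6, the change is at most $\frac12$. It is zero on the rails, which carry the only remaining dots in this gap.

Hence $\nabla\varphi\le\frac34$ and $\nabla\psi\le\frac12+\gamma$ on all unit arcs outside $T$.

An arc with $c=2$ is a concatenation of two perpendicular unit arcs. These cannot both be tight, since one tight arc follows another only along the ramp. For all longer arcs, $\nabla\varphi$ and $\nabla\psi$ are at most $\|x-y\|_1\le c-2$. This proves (1) and (3). ∎

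Apart from the direction $w$, the equations on $S$ are well conditioned.

**Lemma 7 (Conditioning).** Let $v$ be a dual pair with $q(v)=0$ and $|Av|\le\tau$ on $S\setminus\{e_0\}$. Then there is a dual pair $v'$ with $q(v')=0$, $Av'=Av$ on $S$, and $\|v'\|_\infty\le CN\tau$. In particular, $|Av(e_0)|\le CN\tau$.

*Proof.* Write $v=(\alpha,\beta)$. After a gauge shift, $\beta(Q)=0$, and thus $\beta_1(P)=0$. Comparing each tight arc with the loop at its starting point gives $|\nabla\beta|\le2\tau$ on $T\setminus\{e_0\}$. So $\beta_i$ varies by at most $2N\tau$ on each wire of colour $i$, where we omit $Z$ from $U_k$.

In particular, the values on $G_2$, $G_3$ and $U_0$ are $O(N\tau)$. Let $a_j$ be a value of $\beta_1$ on $U_j$. By the last two junctions in (4), the values on $V_j$ and $W_j$ are $-a_j+O(N\tau)$. The first junction then gives
$$a_j=\tfrac12a_{j-1}+O(N\tau).$$
Hence all these values are $O(N\tau)$, uniformly in $j$. The same holds for $\beta_1(Z)=-\beta_2(Z)-\beta_3(Z)$.

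If $x$ is free in colour $i$, the loop is the only arc of $S$ that involves $\alpha_i(x)$ or $\beta_i(x)$. We replace the free components of $\beta(x)$ by equal numbers such that the sum remains zero. We then adjust $\alpha(x)$ to preserve the values on the loops. This leaves $\beta_1(P)$ and $\beta(Q)$ unchanged, and gives $v'$. ∎

### 3.3 Marginals

Let $m(x)=N^{-3}$ for $x\ne P,Q$, and split the remaining probability equally between $P$ and $Q$. Define a plan $\bar\pi$, supported on $S$, by
$$\bar\pi(i,x,y)=\eta\,m(x)\ \text{ on }T\setminus\{e_0\},\qquad \bar\pi(e_0)=(1+N^{-2})\,\eta\,m(Z).$$
Its values on loops are chosen such that $\bar\pi_i^Y=m$ for all $i$. **The three images are $\mu=\bar\pi^X$.**

Their masses are multiples of $1/M$, where $M=2N^{\kappa+5}$. Both $\mu_i(x)$ and $\bar\pi(i,x,x)$ equal $m(x)(1+O(\eta N^3))$. Also $\bar\pi\ge\eta N^{-3}$ on $S$.

**Lemma 8 (Unique Barycenter).** The plan $\bar\pi$ is optimal, $\mathrm{OPT}=-\langle\mu,\varphi\rangle=J_0(\varphi)$, and $m$ is the only barycenter.

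*Proof.* By Lemma 6(1), the pair $(-\varphi,\varphi)$ is dual feasible, and its constraints are active exactly on $S$. Hence $\bar\pi$ and $(-\varphi,\varphi)$ are optimal, and every optimal plan $\pi$ is supported on $S$.

Such a plan moves mass of colour $i$ only within wires of colour $i$. Therefore $\sigma(\pi)-m$ vanishes outside the junctions and sums to zero on each wire. The wire $U_0$ contains only one junction, so the difference vanishes there. The wires $V_1$ and $W_1$ then force it to vanish at the other two junctions of the first tile. Continuing with $U_1$, induction reaches all junctions, including $Z$. ∎

### 3.4 A Competing Plan

We now construct a plan $p$ that differs noticeably from $\bar\pi$, but violates the constraints only by an exponentially small amount.

**Lemma 9 (Competing Plan).** There is a dual pair $u$, with $q(u)=0$ and $\|u\|_\infty\le1$, with the following properties. Let
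$$p(i,x,y)=\mu_i(x)\,\eta^{c(x,y)}\,e^{Au(i,x,y)}\ \text{ on }S,\qquad p=0\ \text{ off }S,$$
and put $\Gamma=\bar\pi(e_0)-p(e_0)$. Then $|p-\bar\pi|\le\bar\pi/2$ and $\Gamma\ge\eta N^{-8}$. For every dual pair $v$,
$$\langle\bar\pi-p,Av\rangle=2^{-k}\,\Gamma\,q(v).\tag{5}$$

*Proof.* In this proof, functions on arcs are restricted to $S$. Choose $u$ to minimize $\mathrm{KL}(\bar\pi|p)$ subject to $q(u)=0$. The minimum exists because the objective is coercive in $Au$.

The optimality condition is (5) for all $v$ with $q(v)=0$. By Lemma 6(2), identity (5) also holds for $v=(-w,w)$. So it holds for all $v$.

Let $p^0$ be the plan obtained for $u=0$, and put
$$\zeta=\log(\bar\pi/p^0)=\log(1+N^{-2})\,1_{e_0}+O(\eta N^3),\qquad h=\log(\bar\pi/p)=\zeta-Au .$$
By minimality,
$$\sum\bar\pi\,(e^{-h}-1+h)\le\sum\bar\pi\,(e^{-\zeta}-1+\zeta)\le C\eta N^{-7}.$$
Since $\bar\pi\ge\eta N^{-3}$, it follows that $\|h\|_\infty\le CN^{-2}$. This gives $|p-\bar\pi|\le\bar\pi/2$ and $\|Au\|_\infty\le CN^{-2}$. By Lemma 7 we may therefore take $\|u\|_\infty\le1$.

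Lemma 7 also yields
$$\tfrac12N^{-2}\le\zeta(e_0)\le\|h\|_\infty+CN\big(\|h\|_\infty+\eta N^3\big),$$
so $\|h\|_\infty\ge N^{-3}/C$. Consequently
$$E:=\langle\bar\pi-p,h\rangle\ge\tfrac12\sum\bar\pi h^2\ge\eta N^{-9}/C,\qquad\|\bar\pi-p\|_1\le C\sqrt E .$$
Finally, (5) with $v=u$ gives
$$E=\langle\bar\pi-p,\zeta\rangle=\Gamma\log(1+N^{-2})+O(\eta N^3\sqrt E).$$
The error term is at most $E/2$ in absolute value. Thus $\Gamma\ge N^2E/2\ge\eta N^{-8}$. ∎

One consequence will be used twice. Given $\beta$, apply (5) to $v=(-\varphi,\varphi)-(\beta^{c,0},\beta)$. On $S$ we have $Av\ge0$, and $\langle\bar\pi,Av\rangle=\mathrm{OPT}-J_0(\beta)$. Since $|\bar\pi-p|\le\bar\pi$,
$$\mathrm{OPT}-J_0(\beta)\ge2^{-k}\,\Gamma\,|q(\beta)-2|.\tag{6}$$

## 4 Instability of Dual Solutions

For two marginals with $M=N^{O(1)}$, the bound (1) is $O(\varepsilon_1N\log N)$. For barycenters there is no polynomial bound of this kind.

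**Theorem 10 (Instability under ε-Scaling).** There is an absolute constant $C_0$ such that, for all large $n$, the images of Section 3 have the following properties.

1. For every $\lambda\in(0,1)$ there are arbitrarily small $\varepsilon>0$ with
$$\operatorname{osc}\big(\beta_1^{(\varepsilon)}-\beta_1^{(\lambda\varepsilon)}\big)\ge2^{N/C_0}\,(1-\lambda)\,\varepsilon .$$
2. No Gibbs plan with $\varepsilon\ge2^{-N/C_0}$ is an $N^{-C_0}$-solution.

Both parts follow from the next lemma.

**Lemma 11 (Dual Variables of Approximate Solutions).** If the Gibbs plan $\pi$ of $(\alpha,\beta)$ at some $\varepsilon>0$ is an $\eta^2$-solution, then
$$q(\beta)\ge2+2^{k/2}\,\varepsilon .$$

*Proof.* Put $\delta=\eta^2$. By (2) and Lemma 8,
$$\langle c-\nabla\varphi,\pi\rangle=\langle c,\pi\rangle-\mathrm{OPT}+\langle\pi^X-\mu,\varphi\rangle\le4\delta .$$
By Lemma 6(1), $\pi$ therefore has mass at most $16\delta$ off $S$. Since $m$ is the only barycenter, the marginals of $\pi|_S-\bar\pi$ have $\ell^1$-norm at most $C\delta$.

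There is a signed function $f$ on $S$ that has the same marginals as $\pi|_S-\bar\pi$ and satisfies $\|f\|_\infty\le C\delta$. To see this, view the arcs of each colour as a bipartite graph, and cancel cycles until the support is a forest. On a forest, each entry is a signed sum of marginal entries.

Now let
$$v=(\alpha,\beta)-(1+\varepsilon\log\eta)\,(-\varphi,\varphi)-\varepsilon u .$$
On $S$ we have $Av=\varepsilon\log(\pi/p)$. Since $\pi|_S-\bar\pi-f$ has zero marginals, (5) gives
$$2^{-k}\,\Gamma\,q(v)=\varepsilon\sum_S(\pi-p-f)\log(\pi/p).\tag{7}$$

A summand can be negative only if $|\pi-p|\le|f|$. In that case $|\log(\pi/p)|\le1$, so the summand is at least $-C\delta$. There are at most $15N$ summands.

Since $e_0$ is the only tight arc of colour 1 at $Z$,
$$\pi(e_0)=\pi_1^X(Z)-\pi_1^Y(Z)+O(\delta)=\bar\pi(e_0)+O(\delta).$$
At $e_0$, both $\pi-p$ and $\pi-p-f$ are therefore at least $\Gamma/2$. Also $\pi(e_0)\le2\eta N^{-3}$, so that $\log(\pi/p)\ge(\pi-p)/\pi\ge N^{-5}/4$ there.

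The sum in (7) is thus at least $\Gamma N^{-5}/8-CN\delta\ge\Gamma N^{-6}$. We conclude that
$$q(\beta)-2-2\varepsilon\log\eta=q(v)\ge2^kN^{-6}\,\varepsilon .$$
This implies the claim, because $k\ge N/C$. ∎

*Proof of Theorem 10.* Part 2 follows from Lemma 11 and (3).

For part 1, let $F(\varepsilon)=q(\beta^{(\varepsilon)})-2$. We have
$$J_0(\beta^{(\varepsilon)})\ge J_\varepsilon(\beta^{(\varepsilon)})\ge J_\varepsilon(\varphi)\ge\mathrm{OPT}-3\varepsilon\log N .$$
Hence $F(\varepsilon)\to0$ as $\varepsilon\to0$, by (6).

The regularized optimal plans accumulate only at optimal plans. They are therefore $\eta^2$-solutions for all small $\varepsilon$. For such $\varepsilon$, Lemma 11 gives
$$\sum_{j\ge0}\big[F(\lambda^j\varepsilon)-F(\lambda^{j+1}\varepsilon)\big]=F(\varepsilon)\ge2^{k/2}\sum_{j\ge0}(1-\lambda)\lambda^j\varepsilon .$$
At least one term on the left is as large as the corresponding term on the right. ∎

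## 5 Lower Bound for ε-Scaling

Theorem 10 alone does not make $\varepsilon$-scaling slow, since a geometric schedule reaches $\varepsilon=2^{-N}$ in $O(N)$ stages. We now show that the iterates cannot keep up with any schedule.

**Theorem 12 (Exponential Iteration Bound).** There is an absolute constant $C_0$ such that the following holds for all large $n$. Run Algorithm 3 on the images of Section 3, with any non-increasing schedule. Then for all $t\le2^{N/C_0}$:

1. $\pi^t$ is not an $N^{-C_0}$-solution;
2. $\operatorname{osc}(\beta^t_1-\beta^\dagger_1)\ge1$ for every maximizer $\beta^\dagger$ of $J_0$;
3. $\mathrm{OPT}-J_0(\beta^t)\ge2^{-N}$.

Part 1 matches Proposition 5 up to the constant in the exponent. Part 3 rules out an analogue of the result of [6]: the number of iterations needed for dual accuracy $\tau$ is not polynomial in $N$, $M$ and $\log(1/\tau)$.

**Remark 13 (Proof Strategy).** The value $q(\beta^t)$ starts at $0$ and has to reach $2$. We show that it stays below $\frac14$.

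For large $\varepsilon$, the blur dominates the differences between the images, so $\beta^t$ stays near zero. For small $\varepsilon$, we compare the iterates with a multiple of $\psi$, for which $q=0$. By (5), the force that drives them towards the true solution is of order $2^{-k}$.

The difficulty is that arcs outside $S$ may exert much larger forces for an exponentially long time. We show that these forces cannot increase the distance to the reference once that distance exceeds a small constant. The heavy pixels $P$ and $Q$ make this distance control $q$. They also keep the reference almost stationary as $\varepsilon$ decreases, because $\psi$ vanishes there.

The two regimes are separated by
$$\varepsilon_*=\frac4{\log(1/\eta)}=\frac{4}{\kappa\log N}.$$

### 5.1 Large Regularization

**Lemma 14 (Initial Phase).** If $\varepsilon_t\ge\varepsilon_*$, then $\operatorname{osc}\beta_i^t\le\eta^{1/2}$ for all $i$.

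The proof is a spectral gap estimate, given in Appendix A.2.

### 5.2 Small Regularization

For $\varepsilon\le\varepsilon_*$, let $s=\max\{0,1+\varepsilon\log\eta\}$ and define the reference pair
$$(\hat\alpha_\varepsilon,\hat\beta_\varepsilon)=s\,(-\psi,\psi)+\varepsilon u .$$
Let $\rho$ be its Gibbs plan at $\varepsilon$, with the entry at $e_0$ multiplied by $\exp(2^{1-k}s/\varepsilon)$. This factor compensates for $\nabla\psi(e_0)=1-2^{1-k}$. On all of $T$ we then have
$$\rho=\mu\,e^{(s-1)/\varepsilon}e^{Au},\qquad e^{(s-1)/\varepsilon}=\max\{\eta,e^{-1/\varepsilon}\}\le\eta^{1/4}.$$
Hence $\rho\ge p$ on all arcs. Equality holds on loops, and on all of $S$ if $s>0$.

Let $\|f\|_\mu^2=\sum\mu f^2$. Let $|f|_\mu$ be the minimum of $\|f-a\|_\mu$ over constant vectors $a\in\mathbb R^3$ with sum zero.

**Lemma 15 (Restoring Force).** Let $\pi$ be the Gibbs plan of $(\alpha,\beta)$ at $\varepsilon\le\varepsilon_*$, and put
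$$D=\langle\pi-p,\log(\pi/\rho)\rangle .$$
If $D\le0$, then $|\alpha-\hat\alpha_\varepsilon|_\mu\le0.09$.

*Proof.* If $s\ge\gamma$, let $S'=S$ and $\theta=s(\frac12+\gamma)$. If $s<\gamma$, let $S'$ be the set of loops and $\theta=s$. In both cases $\rho=p$ on $S'$. Off $S'$ we have $c\ge1$, and Lemma 6 gives $s\nabla\psi-c\le\theta-1$. Since $|Au|\le2$, the mass of $\rho$ off $S'$ is at most
$$\Lambda=24N^2e^{(\theta-1)/\varepsilon}.$$

If $s\ge\gamma$, then $1/\varepsilon\ge\log(1/\eta)$, and so $\Lambda\le24N^2\eta^{1+\gamma/3}$. If $s<\gamma$, then $\Lambda\le24N^2\eta^{1/4}$. In both cases $\Lambda=o(\min_{S'}p)$.

The summands of $D$ on $S'$ are non-negative. Off $S'$, a summand is negative only if $p<\pi<\rho$, and then it is at least $-\pi\log(\rho/\pi)\ge-\rho$. So $D\le0$ forces every summand to be at most $\Lambda$. This implies
$$|\log(\pi/p)|\le1\ \text{ on }S',\qquad \pi\le3\Lambda\ \text{ off }S'.$$

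We translate these bounds using $A(\alpha,\beta)=c+\varepsilon\log(\pi/\mu)$. The loops give $\|\alpha+\beta\|_\infty\le3\varepsilon$. On unit arcs off $S'$, the bound $\mu\ge N^{-3}/2$ gives
$$\nabla\beta\le\theta+6\varepsilon\log N\le\theta+\gamma .$$
If $s\ge\gamma$, then $|\nabla\beta-s|\le6\varepsilon$ on $T$. If $s<\gamma$, then $|\nabla\beta|\le2\gamma$ on all unit arcs. So in both cases
$$|\nabla\beta-s|\le3\gamma\ \text{ on }T,\qquad\nabla\beta\le\tfrac s2+2\gamma\ \text{ on all other unit arcs}.\tag{8}$$

Consider adjacent pixels $x,y$ on the segment from $Q$ to $P$, where $y$ is the dot. Let $\Delta=\beta(y)-\beta(x)$. The only tight arc between these pixels has colour 3. Hence (8) gives $|\Delta_3-s|\le3\gamma$ and $\Delta_1,\Delta_2\ge-\frac s2-2\gamma$. Since the components of $\Delta$ sum to zero,
$$\|\Delta-s\,(-\tfrac12,-\tfrac12,1)\|_\infty\le5\gamma .$$
The segment consists of five steps into a dot and five steps out of one. Thus $\|\beta(P)-\beta(Q)\|_\infty\le50\gamma$.

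Choose the gauge $\beta(Q)=0$. At $P$ and $Q$, where $\psi=0$, the entries of $\alpha-\hat\alpha_\varepsilon$ are at most $50\gamma+4\varepsilon$ in absolute value. At the other pixels they are $O(n)$ by (8), and these pixels have total mass $O(N^{-2})$. Therefore
$$|\alpha-\hat\alpha_\varepsilon|_\mu\le50\sqrt3\,\gamma+o(1)\le0.09 .\qquad∎$$

**Proposition 16 (Trapping).** For every non-increasing schedule and all $t\le2^{k/2}$, we have $|q(\beta^t)|\le\frac14$.

*Proof.* Let $t_0$ be the first index with $\varepsilon_{t_0}<\varepsilon_*$. Lemma 14 covers all $t<t_0$, and also the case where no such index exists.

*Initial state.* After a gauge shift, $\|\beta^{t_0-1}\|_\infty\le\eta^{1/2}$. Hence
$$\|\alpha^{t_0}\|_\infty\le\eta^{1/2}+\varepsilon_*\log(1+N\eta^{1/4})\le N\eta^{1/4}.$$
Since $\mathrm{OPT}\le C\eta$, Lemma 4 gives
$$\sum_{t\ge t_0}\|\xi^t\|_1\le CN\eta^{1/4},\qquad \mathrm{OPT}-\langle\mu,\alpha^t\rangle\le CN\eta^{1/4}\quad(t\ge t_0).\tag{9}$$
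Together with $\mu\ge N^{-3}/2$, the same lemma gives
$$\|\alpha^{t+1}-\alpha^t\|_\mu^2\le CN^3\|\xi^t\|_1\qquad(t\ge t_0).\tag{10}$$

Put
$$d_t=|\alpha^t-\hat\alpha_{\varepsilon_t}|_\mu,\qquad \ell_t=\|\hat\alpha_{\varepsilon_{t+1}}-\hat\alpha_{\varepsilon_t}\|_\mu .$$
By Lemma 6(3), $\|\psi\|_\mu=O(1/N)$. Both $s$ and $\varepsilon$ are monotone in $t$. Therefore
$$\sum_{t\ge t_0}\ell_t\le C/N+2\varepsilon_*=o(1),\qquad d_{t_0}=o(1).$$

*One step.* Fix $t\ge t_0$. Write $\varepsilon=\varepsilon_t$ and $v=(\alpha^t,\beta^t)-(\hat\alpha_\varepsilon,\hat\beta_\varepsilon)$. Then
$$Av=\varepsilon\log(\pi^t/\rho)+2^{1-k}s\,1_{e_0},\qquad q(v)=q(\beta^t).$$
Let $D_t$ be the quantity of Lemma 15 for $\pi^t$. By (2), (5) and (3),
$$\langle r^t-\mu,\alpha^t-\hat\alpha_\varepsilon\rangle=\langle\pi^t-p,Av\rangle-\langle\bar\pi-p,Av\rangle\ge\varepsilon D_t-CN2^{-k}.\tag{11}$$
The left side is gauge invariant, because the three $r_i^t$ have equal mass.

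If $d_t\le0.09$, then $d_{t+1}\le0.09+o(1)$ by (9) and (10).

Suppose instead that $0.09<d_t\le1$. Then $D_t>0$ by Lemma 15. Let $f$ be the gauge shift of $\alpha^t-\hat\alpha_\varepsilon$ with $\|f\|_\mu=d_t$, so that $\|f\|_\infty\le CN^{3/2}$. By Lemma 4, (10) and (11),
$$\begin{aligned}|\alpha^{t+1}-\hat\alpha_\varepsilon|_\mu^2&\le d_t^2+2\varepsilon\langle\mu-r^t,f\rangle+2\langle\xi^t,f\rangle+\|\alpha^{t+1}-\alpha^t\|_\mu^2\\&\le d_t^2+CN2^{-k}+CN^3\|\xi^t\|_1 .\end{aligned}$$
Since $d_t>0.09$, this implies
$$d_{t+1}\le d_t+CN2^{-k}+CN^3\|\xi^t\|_1+\ell_t .$$
These increments sum to $o(1)$ over $t_0\le t\le2^{k/2}$. By induction, $d_t\le0.1$ for $t_0\le t\le2^{k/2}+1$.

*Conclusion.* We have $\mu_1(P),\mu_1(Q)=\frac12+o(1)$, and $\hat\alpha_\varepsilon=o(1)$ at $P$ and $Q$. Hence
$$|\alpha_1^{t+1}(P)-\alpha_1^{t+1}(Q)|\le0.2+o(1).$$
The slack $c-A(\alpha^{t+1},\beta^t)$ is non-negative, and by (9) its inner product with $\bar\pi$ is $o(1)$. The loops at $P$ and $Q$ carry mass $\frac12+o(1)$ each. So $\alpha_1^{t+1}+\beta_1^t=o(1)$ at both pixels, and the claim follows. ∎

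*Proof of Theorem 12.* Take $C_0\ge2\kappa$ with $N/C_0\le k/2$. Part 1 follows from Proposition 16 and Lemma 11. By (6), every maximizer of $J_0$ has $q=2$, which gives part 2. Finally, (6) gives $\mathrm{OPT}-J_0(\beta^t)\ge2^{-k}\Gamma\ge2^{-N}$. ∎

## 6 Conclusion

The stability of dual solutions, and the efficiency of $\varepsilon$-scaling that it suggests, do not extend from optimal transport to barycenters. Consider equally weighted images with quadratic cost, zero initialization and accuracy $N^{-C_0}$. With the best non-increasing schedule, the worst-case number of iterations is polynomial for two images and $2^{\Theta(N)}$ for three.

The proof of Proposition 5 shows that the marginal and cost conditions of Definition 2 can always be met in polynomial time. The exponential effort arises when the barycenter itself must also be correct.

It remains open whether the lower bound persists at constant accuracy, or for images whose densities are bounded above and below. We also do not know whether it holds for schedules that repeatedly increase $\varepsilon$.

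## Appendix A. Additional Proofs

### A.1 Proof of Proposition 5

Use a constant schedule $\varepsilon\le1$. We have $\mathrm{OPT}-\langle\mu,\alpha^1\rangle\le CN$. By Lemma 4, there is therefore some $t\le CN\varepsilon^{-3}$ with $\|r^t-\mu\|_1\le\varepsilon$.

By (3), we may choose the gauge so that $\|\alpha^t\|_\infty\le CN$. On each arc, $-\pi\log(\pi/\mu)\le\mu$. So (2) gives
$$\langle c,\pi^t\rangle=\langle r^t,\alpha^t\rangle-\varepsilon\langle\pi^t,\log(\pi^t/\mu)\rangle\le\mathrm{OPT}+CN\varepsilon .$$

We now use the following result of Cook, Gerards, Schrijver and Tardos [11, Theorem 5]. Let $B$ be an integer matrix with $d$ columns whose subdeterminants are at most $\Delta_B$ in absolute value. Suppose that $Bz'\le b'$ and that $Bz\le b$ is solvable. Then $Bz\le b$ has a solution with $\|z-z'\|_\infty\le d\,\Delta_B\|b-b'\|_\infty$.

Apply this to the following system in $z=(\pi,\sigma)$, for which $d\le4N^2$:
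$$\pi_i^X=\mu_i,\qquad\pi_i^Y-\sigma=0,\qquad\pi\ge0,\qquad\langle c,\pi\rangle\le\mathrm{OPT}.$$
Let $\Delta$ bound the subdeterminants of the equality constraints. Expanding along the cost row gives $\Delta_B\le2Nd\Delta$. Hence $\sigma(\pi^t)$ is within $CN^7\Delta\varepsilon$ of a barycenter in $\ell^1$.

With $\varepsilon=\delta/(CN^7\Delta)$, we obtain a $\delta$-solution after at most $CN^{22}\Delta^3\delta^{-3}$ iterations.

For two inputs, changing the signs of suitable rows turns the equality constraints into a node–arc incidence matrix. So $\Delta=1$ (cf. [16]). For three inputs there are $6N$ rows, and each column has Euclidean norm at most $\sqrt3$. Hadamard's inequality gives $\Delta\le3^{3N}$. ∎

### A.2 Proof of Lemma 14

For $\varepsilon\ge\varepsilon_*$, define
$$z_\varepsilon(x)=\sum_ye^{-c(x,y)/\varepsilon},\qquad K(x,y)=\frac{e^{-c(x,y)/\varepsilon}}{z_\varepsilon(x)},\qquad\nu_\varepsilon(y)=\sum_xm(x)K(x,y).$$
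Let $K^*(y,x)=m(x)K(x,y)/\nu_\varepsilon(y)$. Both $K$ and $K^*$ are Markov kernels.

Let $\|f\|_\varepsilon$ be the standard deviation of $f$ under $\nu_\varepsilon$. Since $1\le z_\varepsilon\le N$, we have $\nu_\varepsilon\ge N^{-4}$. Thus
$$2\|f\|_\varepsilon\le\operatorname{osc}f\le2N^2\|f\|_\varepsilon .$$

*Linearization.* Let $\varepsilon=\varepsilon_t$ and $\omega=\max_i\operatorname{osc}\beta_i^{t-1}$.

Replacing $\mu_i$ by $m$ in the definition of $b_i(y)$ changes it by $\varepsilon$ times the logarithm of an average of $\mu_i/m=1+O(\eta N^3)$. The averaging weights for two different $y$ agree up to factors $e^{\pm4N/\varepsilon}$. So this change has oscillation at most
$$C\varepsilon\,\eta N^3\min\{1,N/\varepsilon\}\le C\eta N^4 .$$
After the replacement, $b_i$ becomes
$$-\varepsilon\log\nu_\varepsilon-\varepsilon\log K^*e^{-f/\varepsilon},\qquad\text{where } f=\varepsilon\log Ke^{\beta_i^{t-1}/\varepsilon}.$$

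We have $\operatorname{osc}f\le\omega$. Hoeffding's lemma, applied twice, shows that this expression equals $-\varepsilon\log\nu_\varepsilon+K^*K\beta_i^{t-1}+O(\omega^2/\varepsilon)$. The first term does not depend on $i$, and the second sums to zero over $i$. Therefore
$$\operatorname{osc}\big(\beta_i^t-K^*K\beta_i^{t-1}\big)\le C\big(\omega^2/\varepsilon_*+\eta N^4\big).\tag{12}$$

*Spectral gap.* The operator $K^*K$ is self-adjoint and positive semidefinite on $L^2(\nu_\varepsilon)$. For any $f$, some adjacent pixels $x,y$ satisfy $|f(x)-f(y)|\ge\operatorname{osc}f/(2n)$. Hence
$$\begin{aligned}\langle f,f-K^*Kf\rangle_{\nu_\varepsilon}&=\sum_{x'}m(x')\operatorname{Var}_{K(x',\cdot)}f\\&\ge m(x)K(x,x)K(x,y)\,|f(x)-f(y)|^2\ \ge\ \chi\|f\|_\varepsilon^2,\end{aligned}$$
where $\chi=N^{-6}\eta^{1/4}$. It follows that $\|K^*Kf\|_\varepsilon\le(1-\chi)\|f\|_\varepsilon$.

*Change of regularization.* The function $z_\varepsilon(x)$ is a product of two sums of the form $\zeta_\varepsilon(j)=\sum_{l=0}^{n-1}e^{-(j-l)^2/\varepsilon}$. We have $\zeta_\varepsilon(j)\ge\zeta_\varepsilon(0)$. Each distance occurs at most twice in the sum, so $\partial_\varepsilon\zeta_\varepsilon(j)\le2\,\partial_\varepsilon\zeta_\varepsilon(0)$.

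Thus $\partial_\varepsilon\log z_\varepsilon(x)\le2\,\partial_\varepsilon\log z_\varepsilon(0)$, where $0$ denotes the corner pixel. For $\varepsilon'\le\varepsilon$, this gives $\nu_{\varepsilon'}\le(z_\varepsilon(0)/z_{\varepsilon'}(0))^2\,\nu_\varepsilon$. Therefore
$$z_{\varepsilon'}(0)\,\|f\|_{\varepsilon'}\le z_\varepsilon(0)\,\|f\|_\varepsilon .$$

*Induction.* Let $R_0=0$ and $R_t=z_{\varepsilon_t}(0)\max_i\|\beta_i^t\|_{\varepsilon_t}$. Suppose the claim holds before time $t$. Then (12) and the last two estimates give
$$R_j\le(1-\chi)R_{j-1}+C\eta N^5\qquad(1\le j\le t).$$
So $R_t\le CN^{11}\eta^{3/4}$, and $\operatorname{osc}\beta_i^t\le CN^{13}\eta^{3/4}\le\eta^{1/2}$. ∎
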